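# The Exact Exponent of Approximate Identifiability under Misspecified Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Three views identify a latent variable when they are conditionally independent given it and suitably informative about it. We determine the worst-case identification error when they are only within total variation $\delta$ of conditional independence. If two views have condition number at most $\kappa$, the error is $\delta^{\alpha(\kappa)}$ up to logarithms, uniformly in the number of latent states. Here $\alpha(\kappa)=1$ for $\kappa\le\sqrt2$, and otherwise $\alpha(\kappa)$ solves

$$\max_{t>0}\frac{\sinh(\alpha t)}{\cosh t}=\frac1{\sqrt{\kappa^2-1}}.$$

Thus the condition number sets the exponent of the error, and $\alpha(\kappa)\approx1.509/\kappa$ for large $\kappa$. When misspecification is measured by conditional information, the exponent is $\min\{\alpha(\kappa),1/2\}$, with a transition at $\kappa=3$. We also find the exact power of the smallest latent probability in the error, and show that a spectral gap does not restore precise identifiability.

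## 1 Introduction

Many identifiability results split the observation into three blocks that are independent given the latent variable (Kruskal, 1977; Hu & Schennach, 2008; Zheng et al., 2025). Li et al. (2026) drop this factorization and summarize its failure by a perturbation operator $\mathit{Per}$. They state precise identifiability when $\mathit{Per}$ is small relative to a spectral gap. Otherwise they state an error bound proportional to $\kappa\|\mathit{Per}\|$. Neither the number of latent states nor their probabilities appear in that bound.

However, $\mathit{Per}$ is defined through operator inverses, so it combines the dependence between the blocks with the amplification of that dependence. The natural improvement would be an equally uniform bound in terms of the dependence itself. Existing stability results do not provide one. Spectral methods and robust Kruskal theorems are linear in the perturbation, but their constants grow polynomially with the number of states or the inverse of the smallest weight (Anandkumar et al., 2014; Bhaskara et al., 2014; Zhang et al., 2026). Wasserstein inverse bounds such as those of Nguyen (2013) concern a given family of components. The bias formulas of Cobzaru et al. (2022) concern linear models.

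We determine how far this improvement can go. A uniform linear bound holds for $\kappa<\sqrt2$ and fails for every $\kappa>\sqrt2$. Theorem 1 gives the obstruction: a chain of increasingly rare states carries a violation in the rarest state to the most common one, amplifying it at each step. Theorem 2 shows that no other model is worse by more than a logarithmic factor. To our knowledge, neither the exponent nor its dependence on $\kappa$ was known.

The upper bound uses bridge functions as in Miao et al. (2018) and a Dirichlet-form inequality of Liskevich & Semenov (1993; 1996). The chain is built from the equality case of that inequality, which is why the two bounds meet.

## 2 Problem Setting

A *model* is a joint law $P$ of a latent variable $z$ and an observation $x=(x_a,x_b,x_c)$ on standard Borel spaces. Its factorized version is

$$P^\perp=p(z)\,p(x_a|z)\,p(x_b|z)\,p(x_c|z).$$

**Definition 1 (Misspecification Level).** Let $\Delta_1(P)=\mathrm{TV}(P,P^\perp)$ and $\Delta_2(P)=\mathrm{KL}(P\|P^\perp)$.

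The second quantity is the three-block version of conditional mutual information.

We compare two models $P$ and $\hat P$, with latent variables $z$ and $\hat z$, that give **the same law of $x$**. Following Li et al. (2026), we describe a latent state by what it predicts about $x_b$. For a measurable feature map $\Phi$ into the Euclidean unit ball of $\mathbb R^D$, write

$$\Theta(z)=\mathbb E[\Phi(x_b)|z],\qquad \hat\Theta(\hat z)=\mathbb E[\Phi(x_b)|\hat z].$$

For finite $x_b$ and one-hot $\Phi$, this is their map $z\mapsto p(x_b|z)$.

**Definition 2 (Identification Error).** Let $\varepsilon(P,\hat P)=\inf\mathbb E|\Theta(z)-\hat\Theta(\hat z)|$, where the infimum is over couplings of $z$ and $\hat z$.

This is the Wasserstein distance $W_1$ between the laws of $\Theta(z)$ and $\hat\Theta(\hat z)$. Invertible relabelings leave it unchanged.

## 3 Identifiability Results

Fix $\kappa>1$, $s\in\{1,2\}$, $0<\delta\le e^{-4}$ and $0\le w\le1/4$. Positive constants $c,C$ depend only on $\kappa$ and may change between occurrences.

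**Assumption 1.** For $v\in\{a,c\}$, the operator $L_vf=\mathbb E[f(z)|x_v]$ satisfies $\|L_vf\|_2\ge\|f\|_2/\kappa$ for all $f\in L^2$.

**Assumption 2.** $\Delta_s(P)\le\delta$.

**Assumption 3.** If $w>0$, then $z$ takes finitely many values, each with probability at least $w$. If $w=0$, there is no restriction.

> **Assumption Intuitions**
>
> - When densities are taken relative to the marginal laws, $L_a$ is the operator $L_{x_a|z}$ of Li et al. (2026). It has norm one, so $\kappa$ bounds its condition number. The condition on $L_c$ plays the role of their condition on $L_{x_a|x_c}$.
> - Assumption 2 concerns probabilities and involves no inverse.
> - Assumption 3 is optional. It lets us measure the effect of rare states.

For $0\le\beta\le1$, define

$$S(\beta)=\sup_{t>0}\frac{\sinh(\beta t)}{\cosh t},\qquad \alpha=\alpha(\kappa)=\max\{\beta\in[0,1]:(\kappa^2-1)S(\beta)^2\le1\}.\tag{1}$$

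The function $S$ is convex, continuous and strictly increasing, with $S(0)=0$, $S(1/2)=1/\sqrt8$ and $S(1)=1$. Hence $\alpha=1$ exactly when $\kappa\le\sqrt2$, and $\alpha(3)=1/2$. As $\beta\to0$, $S(\beta)/\beta\to\max_t t/\cosh t\approx0.6627$. So $\kappa\alpha(\kappa)$ tends to a limit of about $1.509$.

The worst-case error will be governed by

$$\Omega=\delta^{1/s}\,\max\{\delta,w\}^{-(1/s-\alpha)_+}.\tag{2}$$

For $w=0$ this reads as follows.

| Condition number | Total variation ($s=1$) | Information ($s=2$) |
|---|---|---|
| $1<\kappa\le\sqrt2$ | $\delta$ | $\delta^{1/2}$ |
| $\sqrt2<\kappa\le3$ | $\delta^{\alpha(\kappa)}$ | $\delta^{1/2}$ |
| $\kappa>3$ | $\delta^{\alpha(\kappa)}$ | $\delta^{\alpha(\kappa)}$ |

### 3.1 Failure of Precise Identifiability

**Proposition 1.** *There are two-state models $P$ and $\hat P_d$, for all small $d>0$, with the same law of $x$ and the following properties.*

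1. *They satisfy Assumption 1 above and Assumptions 1–3 of Li et al. (2026). The observable spectral gap is $1/2$.*
2. *$\mathit{Per}=0$ for $P$, and $\mathit{Per}\to0$ for $\hat P_d$ as $d\to0$.*
3. *No coupling and bijection $h$ give $\hat z=h(z)$ almost surely.*

> **Insight:** A gap keeps eigenvalues apart but does not keep them, or the latent probabilities, fixed. Theorem 1 of Li et al. (2026), read as a claim about two models of the same data, therefore fails. The normalization behind their Assumption 4 does not help, since we may label each state by its conditional mean of $x_b$.

### 3.2 Approximate Identifiability: The Lower Bound

**Theorem 1.** *There are models $P,\hat P$ with the same law of $x$, both satisfying Assumptions 1–3, such that*

$$\varepsilon(P,\hat P)\ge c\,\Omega.$$

*They can be chosen so that:*

1. *$P=P^\perp$, the block $x_b$ is binary, $\Phi(x_b)=x_b$, and $\Theta,\hat\Theta$ are injective;*
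2. *the latent variables and the other two blocks take at most $C\log(1/\delta)$ values;*
3. *$\Pr(\hat z\ne h(z))\ge c\,\Omega$ for every injective $h$ and every coupling.*

> **Insight:** For $\kappa>\sqrt2$, no function of $\kappa$ alone makes the error linear in the total variation misspecification. This does not contradict a bound in terms of $\mathit{Per}$. It shows what is lost when $\mathit{Per}$ is replaced by the dependence itself.

**Proof Sketch:** Neighboring latent states share one observed symbol. We move mass between them so that every state but the last still factorizes. The required transfers grow geometrically toward the first state, while the condition number stays at most $\kappa$. Section 4 gives the construction and Appendix A.3 gives the proof.

The example concentrates the dependence in one rare state, but this is not essential.

**Proposition 2.** *For $s=1$, the bound $\varepsilon\ge c\,\Omega$ is also attained under Assumptions 1–3 by a pair in which every latent state has a conditional law within total variation $\delta$ of the product of its marginals.*

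The same obstruction limits estimation in correctly specified models.

**Corollary 1.** *Consider finite models with $P=P^\perp$, binary $x_b$, and Assumption 1. Every estimator of the law of $\Theta(z)$ from $N$ independent observations has worst-case expected $W_1$ error at least $cN^{-\min\{\alpha(\kappa),1/2\}}$.*

In particular, the rate $N^{-1/2}$ is not uniformly attainable when $\kappa>3$.

### 3.3 Approximate Identifiability: The Matching Upper Bound

**Theorem 2.** *If $P,\hat P$ give the same law of $x$ and satisfy Assumptions 1–3, then for every $D$ and $\Phi$,*

$$\varepsilon(P,\hat P)\le C\,\Omega\,\log^4(1/\delta).$$

*If $\kappa<\sqrt2$ and $s=1$, then $\varepsilon(P,\hat P)\le8\kappa^4(2-\kappa^2)^{-2}\delta$.*

> **Insight:** No spectral gap is needed, and the latent spaces may have different sizes. For $s=1$ and $\delta\le w$, the two theorems give the worst-case error $\delta/w^{1-\alpha(\kappa)}$ up to logarithms.

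**Proof Sketch:** Assumption 1 gives bridge functions in $L^2$. Positivity improves this to $L^p$ for all $2\le p<2/(1-\alpha)$. Misspecification then changes the mean of a product of two bridges by about $\delta^{1-2/p}$. These products define an approximate signed coupling of $z$ and $\hat z$, and a multiscale argument turns it into a Wasserstein bound. See Appendix A.5.

## 4 Approach

All our examples come from one relabeling. We use unnormalized masses with total $W$.

**The first model.** The latent states and the symbols of $x_a,x_c$ are $0,\dots,n$. Take $A_0=1$, $B_0=0$, and $A_j,B_j>0$ for $1\le j\le n$. Put

$$\pi_j=A_j+B_j,\qquad m_j=A_jB_j/\pi_j,\qquad W=\sum_j\pi_j.$$

State $j$ has mass $\pi_j$. Given $z=j$, the three blocks are independent. Each of $x_a,x_c$ equals $j$ with probability $A_j/\pi_j$ and equals $j-1$ otherwise. For $j\ge1$, the masses of $(x_a,x_c)$ on $\{j-1,j\}^2$ are therefore

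$$\begin{pmatrix}B_j-m_j&m_j\\ m_j&A_j-m_j\end{pmatrix}.$$

The block $x_b$ is a fair bit in state $0$ and equals $0$ in all other states.

**The second model.** For $0\le j<n$, take mass $d_j$ from the event $\{z=j+1,\ x_a=x_c=j\}$ and label it $\hat z=j$. Elsewhere set $\hat z=z$. The observation is untouched. With $d_{-1}=d_n=0$, the new margins are

$$\hat A_j=A_j+d_j,\qquad \hat B_j=B_j-d_{j-1},\qquad \hat\pi_j=\hat A_j+\hat B_j.$$

We choose the transfers to satisfy

$$\frac1{\hat A_j}+\frac1{\hat B_j}=\frac1{A_j}+\frac1{B_j}\qquad(1\le j<n).\tag{3}$$

This is the classical continued-fraction recursion for factoring a tridiagonal matrix.

## AI Use Statement

An AI system produced the results and text of this paper. The proofs have not been independently refereed.

## A Proof of Theorems

### A.1 Previous Results

We use the following standard facts.

- **Kantorovich–Rubinstein duality.** $W_1(\mu,\mu')$ is the supremum of $\int F\,d(\mu-\mu')$ over 1-Lipschitz $F$.
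- **Divergence inequalities.** $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)\le\chi^2(P\|Q)$, and $2\,\mathrm{TV}(P,Q)^2\le\mathrm{KL}(P\|Q)$.
- **Le Cam's bound.** Suppose two targets are at distance $\varepsilon$ and their data laws are within total variation $1/2$. Then every estimator has expected error at least $\varepsilon/4$ under one of them.

### A.2 Proof of Proposition 1

**Lemma 1.** *In Section 4, suppose that (3) holds, all $\pi_j\le1$, and $0<d_{j-1}\le(B_j-m_j)/2$ for $1\le j\le n$. Then*

$$\Delta_1(\hat P)\le2d_{n-1},\qquad \Delta_2(\hat P)\le d_{n-1}^2\pi_n\Big(\frac1{A_n}+\frac2{B_n}\Big)^2,\qquad \varepsilon\ge\frac{d_0}{4W}.$$

*Also, $\Pr(\hat z\ne h(z))\ge d_0/W$ for every injective $h$ and every coupling.*

**Proof:** Relabeling preserves the off-diagonal masses $m_j$. A symmetric table with margins $\hat B_j,\hat A_j$ is a product exactly when its off-diagonal mass is $(1/\hat A_j+1/\hat B_j)^{-1}$. By (3), states $1,\dots,n-1$ factorize, since $x_b=0$ there. State $0$ factorizes because $x_a=x_c=0$ there.

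In state $n$, each of the four cells differs from the product table by $\pm\eta$, where

$$0<\eta=m_n-(1/A_n+1/\hat B_n)^{-1}\le d_{n-1}.\tag{4}$$

The inequalities hold because $B\mapsto AB/(A+B)$ is increasing and 1-Lipschitz. Since $W\ge1$, this bounds $\Delta_1$. The reciprocals of the four product masses sum to $\hat\pi_n(1/A_n+1/\hat B_n)^2$. We have $\hat\pi_n\le\pi_n$ and $\hat B_n\ge B_n/2$, so $\mathrm{KL}\le\chi^2$ bounds $\Delta_2$.

With probability $1/W$, $\Theta(z)=1/2$. On the other hand, $\hat\Theta\le1/(2+2d_0)$ everywhere. As $d_0\le1$, this bounds $\varepsilon$. Finally, $\Pr(\hat z=0)=(1+d_0)/W$, whereas $\Pr(h(z)=0)\le1/W$. ∎

Put $\tau=1-\kappa^{-2}$. Given $x_a=j$, only states $j$ and $j+1$ are possible, and likewise for $x_c$. Assumption 1 says $\mathbb E\operatorname{Var}(f|x_v)\le\tau\,\mathbb Ef^2$. For $\hat P$ it is therefore equivalent to

$$\sum_{j=0}^{n-1}H_j(f_j-f_{j+1})^2\le\tau\sum_{j=0}^n\hat\pi_jf_j^2,\qquad H_j=\frac{\hat A_j\hat B_{j+1}}{\hat A_j+\hat B_{j+1}}.\tag{5}$$

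For $P$, set all $d_j=0$.

**The two-state pair.** Take $n=1$, $B_1=\tau/4$, $A_1=1-B_1$ and $d_0=d\le B_1^2/2$. Then $W=2$, $H_0\le\tau/4$ and $\hat\pi_j\ge1/2$. Thus (5) holds for both models, and all latent probabilities are at least $1/4$. Lemma 1 gives

$$\Delta_s(\hat P_d)\le Cd^s,\qquad\varepsilon\ge d/8,\qquad\Pr(\hat z\ne h(z))\ge d/2.\tag{6}$$

All densities are bounded, and $\Theta,\hat\Theta$ are injective. The matrices $L_{x_a|z}$ are triangular with positive diagonal. The mass matrix of $(x_a,x_c)$ has determinant $A_1^2>0$, so $L_{x_a|x_c}$ is invertible.

Since $P$ factorizes, the observable operator $L_{x_a,x_b|x_c}L^{-1}_{x_a|x_c}$ has eigenvalues $p(x_b|z)$. These are $\{1/2,0\}$ for $x_b=1$ and $\{1/2,1\}$ for $x_b=0$. The operator

$$\mathit{Per}=L_{x_a|\hat z}\operatorname{diag}\big(p(x_b|\hat z)\big)L_{x_a|\hat z}^{-1}-L_{x_a,x_b|x_c}L^{-1}_{x_a|x_c}$$

is continuous in $d$ and vanishes at $d=0$. The same is true of the difference operators from which Li et al. bound it. ∎

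### A.3 Proof of Theorem 1

Suppose first that $\alpha<1/s$.

*Step 1: Parameters.* Let $t$ attain $S(\alpha)$. Stationarity gives $1/t<\alpha\coth(\alpha t)=\tanh t<1$, so $t>1$. Set

$$\lambda=e^{-2t}<e^{-2},\qquad\rho=\lambda^\alpha<1,\qquad r=\rho/\lambda>1.$$

By (1), $\kappa^2-1=\cosh^2t/\sinh^2(\alpha t)=r(1+\lambda)^2/(1-\rho)^2$. Equivalently,

$$\tau=\frac{1+\lambda}{1+\rho\lambda}\,\sigma,\qquad\sigma=\frac{r(1+\lambda)}{1+r}\in(\rho,1).\tag{7}$$

For $1\le j\le n$, take $A_j=\lambda^{2j}$ and $B_j=r\lambda^{2j}$. Then $\pi_j<2\lambda<1$ for $j\ge1$, and $W<3/2$.

*Step 2: Transfers.* Write $d_j=y_j\lambda^{2j}$. Equation (3) becomes $y_j/(1+y_j)=y_{j-1}/(\rho^2-ry_{j-1})$. With $K=(1+r)/(1-\rho^2)$, this is

$$\frac1{y_{j-1}}+K=\rho^{-2}\Big(\frac1{y_j}+K\Big).$$

Start from $y_{n-1}=y$, where $0<y\le\min\{1/K,\rho\lambda^2/4\}$. The recursion gives $0<y_{j-1}\le\rho^2y_j$ and

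$$d_j\ge d_{j-1}/r^2\quad(1\le j<n),\qquad d_0\ge\rho^{2n}y/2.\tag{8}$$

Moreover, $d_{j-1}\le\lambda^{2j}/4\le r^2\lambda^{2j}/(2+2r)=(B_j-m_j)/2$. So Lemma 1 applies and gives

$$\Delta_s(\hat P)\le Cy^s\lambda^{2n}.\tag{9}$$

*Step 3: Conditioning.* Expanding $\hat A_j\hat B_{j+1}$ and dropping the term $-d_j^2$ gives

$$(1+\rho\lambda)H_j\le\rho\lambda^{2j+1}-(1-\rho\lambda)d_j\qquad(0\le j<n).$$

Put $H_{-1}=H_n=0$ and $E_j=\sigma\hat\pi_j-(1+\rho\lambda)(H_j/\lambda+H_{j-1})$. We use the identity

$$(f_j-f_{j+1})^2=(1+1/\lambda)f_j^2+(1+\lambda)f_{j+1}^2-(f_j+\lambda f_{j+1})^2/\lambda.$$

By (7), the right side of (5) minus its left side equals

$$\frac{1+\lambda}{1+\rho\lambda}\sum_{j=0}^nE_jf_j^2+\frac1\lambda\sum_{j=0}^{n-1}H_j(f_j+\lambda f_{j+1})^2.\tag{10}$$

At the endpoints,

$$E_0\ge\sigma-\rho>0,\qquad E_n\ge\rho\lambda^{2n}-d_{n-1}\ge\tfrac34\rho\lambda^{2n}.\tag{11}$$

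For $1\le j<n$, the terms without transfers cancel. Using (8),

$$\begin{aligned}E_j&\ge\sigma(d_j-d_{j-1})+(1-\rho\lambda)(d_j/\lambda+d_{j-1})\\&\ge d_{j-1}\Big[(1-\rho\lambda)\Big(1+\frac1{\lambda r^2}\Big)-(1+\lambda)\Big(1-\frac1r\Big)\Big]\\&=d_{j-1}\frac{(1+\rho)(1-\rho^2)}{\lambda r^2}\ge0.\end{aligned}$$

Thus (5) holds for $\hat P$. The same computation with zero transfers covers $P$.

*Step 4: Scale.* Put $u=\max\{\delta,w\}$ and suppose $u\le\lambda^4/2$. Let $n\ge2$ be the largest integer with $\lambda^{2n}\ge2u$. Then $n\le C\log(1/\delta)$, and every latent probability is at least $\lambda^{2n}/2\ge w$.

Take $y=c_1(\delta/u)^{1/s}$ with $c_1=c_1(\kappa)$ small. Since $\lambda^{2n}<2u/\lambda^2$, equation (9) gives $\Delta_s(\hat P)\le\delta/2$. By (8),

$$d_0\ge\tfrac12y\lambda^{2n\alpha}\ge c\,\delta^{1/s}u^{\alpha-1/s}=c\,\Omega.$$

Lemma 1 now gives both lower bounds.

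In the remaining cases, either $\alpha\ge1/s$ or $u>\lambda^4/2$. Then $\Omega\le C\delta^{1/s}$, and (6) with $d=c_1\delta^{1/s}$ gives the same conclusions.

*Step 5: Injectivity.* In each state $z=j\ge1$, replace $x_b=0$ by an independent Bernoulli$(j\zeta)$ variable, and keep the relabeling. Assumptions 1 and 3 and the latent probabilities are unaffected. The quantities $\Delta_1$ and $\varepsilon$ are continuous in $\zeta$. So is $\Delta_2$, which is a linear combination of entropies on finite sets.

We have $\hat\Theta(0)\ge1/4$ and $\hat\Theta(j)\in[j\zeta,(j+1)\zeta)$ for $j\ge1$. A sufficiently small $\zeta>0$ therefore makes both maps injective and preserves the conclusions. ∎

### A.4 Proof of Proposition 2 and Corollary 1

**Proposition 2.** For the two-state pair, each state has probability at least $1/4$. It suffices to divide $d$ by four.

Otherwise take the chain with $n\ge2$ and $\zeta=0$, and let $\eta$ be as in (4). Modify the unnormalized masses of $P$ and $\hat P^\perp$ as follows.

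- In $P$, give state $0$ extra mass $\eta$ at each of $x=(n-1,0,n-1)$ and $x=(n,0,n)$.
- In $\hat P^\perp$, give state $0$ extra mass $\eta$ at each of $x=(n-1,0,n)$ and $x=(n,0,n-1)$.

The observed laws now agree. The total mass is below $2$, so Assumption 3 persists. All states $j\ge1$ factorize.

In state $0$, we have $x_a=x_c=0$ except with probability at most $2\eta$. Compare its law with the law obtained by setting these two blocks to $0$. The joint law is within $2\eta$ of it, and the product of marginals is within $4\eta$. So the misspecification of this state is at most $6\eta\le6y\lambda^{2n-2}$, which is at most $\delta$ for small $c_1$.

The nonzero values of $\Theta$ and $\hat\Theta$ are $1/(2+4\eta)$ and $1/(2+2d_0+4\eta)$. As in Lemma 1, $\varepsilon\ge d_0/8$.

It remains to check Assumption 1. In each view, the symbols $n-1$ and $n$ gain mass $\eta$ from state $0$. Bound the new conditional variances by centering at the old conditional means. The left side of (5) then increases by at most $4\eta(f_0^2+f_{n-1}^2+f_n^2)$, and the right side does not decrease. By (11) and $H_{n-1}\ge\lambda^{2n}/4$, the slack (10) is at least $c\lambda^{2n}(f_0^2+f_{n-1}^2+f_n^2)$. This absorbs the increase when $c_1$ is small. ∎

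**Corollary 1.** Apply Theorem 1 with $s=2$, $w=0$ and $\delta=e^{-4}/N$. The model $\hat P^\perp$ has the same one-view channels and latent law as $\hat P$. So $P$ and $\hat P^\perp$ both belong to the class, and their targets are at distance at least $cN^{-\min\{\alpha,1/2\}}$. The KL divergence between their $N$-sample laws is at most $N\delta=e^{-4}$. Le Cam's bound applies. ∎

### A.5 Proof of Theorem 2

Let $G=L_a^*L_a$ in $P$, and let $\hat G=\hat L_c^*\hat L_c$ in $\hat P$. Both are self-adjoint Markov operators with spectrum in $[\kappa^{-2},1]$.

**Lemma 2.** *For $0\le\beta<\alpha$ and $p=2/(1-\beta)$, the operators $G^{-1}$ and $\hat G^{-1}$ have norm at most $\kappa^2/(1-\beta/\alpha)$ on real $L^p$.*

**Proof:** Write $y^{[k]}=\operatorname{sign}(y)|y|^k$. We use the Liskevich–Semenov inequality in the form

$$(y_1^{[1+\beta]}-y_2^{[1+\beta]})(y_1^{[1-\beta]}-y_2^{[1-\beta]})\le(1+S(\beta)^2)(y_1-y_2)^2.\tag{12}$$

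If $y_1y_2\ge0$, the left side is at most $(y_1-y_2)^2$ by the AM–GM inequality. Otherwise, scale to $y_1=e^t$ and $y_2=-e^{-t}$. The left side is then $4\cosh^2t+4\sinh^2(\beta t)$, while $(y_1-y_2)^2=4\cosh^2t$. This proves (12).

Let $q=2/(1+\beta)$, the conjugate of $p$. For $f\in L^2$, define $g$ by $f=g^{[1+\beta]}$, and put $f^*=g^{[1-\beta]}$. Then $\langle f,f^*\rangle=\|g\|_2^2=\|f\|_q\|f^*\|_p$. Let $z,z'$ be conditionally independent copies given $x_a$. By (12),

$$\begin{aligned}\langle(I-G)f,f^*\rangle&=\tfrac12\mathbb E\big[(f(z)-f(z'))(f^*(z)-f^*(z'))\big]\\&\le(1+S(\beta)^2)\langle(I-G)g,g\rangle\\&\le(1+S(\beta)^2)(1-\kappa^{-2})\|g\|_2^2.\end{aligned}$$

Convexity gives $S(\beta)\le(\beta/\alpha)S(\alpha)$. Hence Hölder's inequality and (1) yield

$$\|Gf\|_q\ge\kappa^{-2}\big[1-(\kappa^2-1)S(\beta)^2\big]\|f\|_q\ge\kappa^{-2}(1-\beta/\alpha)\|f\|_q.$$

Since $G^{-1}$ is self-adjoint on $L^2$, duality gives the bound on $L^p$. The proof for $\hat G$ is identical. ∎

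*Step 1: Bridge functions.* Define functions of $x_a$ and $x_c$, respectively, by

$$u_f=L_aG^{-1}f,\qquad v_g=\hat L_c\hat G^{-1}g.$$

They satisfy $\mathbb E[u_f|z]=f$, $\mathbb E[v_g|\hat z]=g$ and $u_1=v_1=1$. Using the common law of $x$, define the bilinear form $\Gamma(f,g)=\mathbb E[u_fv_g]$. Then

$$\Gamma(f,1)=\mathbb Ef(z),\qquad\Gamma(1,g)=\mathbb Eg(\hat z).\tag{13}$$

Let $\ell=\log(1/\delta)\ge4$. Put $\gamma=1/s$ if $w>\delta$, and $\gamma=\min\{\alpha,1/s\}$ otherwise. With the convention $0^0=1$, we have $\Omega=\delta^\gamma w^{-(\gamma-\alpha)_+}\ge\delta$. Set

$$\beta=\gamma(1-1/\ell),\qquad\nu=\gamma(1-2/\ell),\qquad p=\frac2{1-\beta},\qquad k=\frac{2\ell}\alpha.$$

Since $\alpha/2\le\gamma\le1$, we have $p\le k$ and $2/p+1/k+\nu\le1$.

Apply Lemma 2 with $\beta_0=\min\{\gamma,\alpha\}(1-1/\ell)$ and $p_0=2/(1-\beta_0)$. If $\gamma\le\alpha$, then $p_0=p$. Otherwise $w>0$, and Assumption 3 gives $\|f\|_{p_0}\le\|f\|_p\le w^{-(\beta-\beta_0)/2}\|f\|_{p_0}$. In both cases the bridge maps have norm at most $K=\kappa^2\ell\,w^{-(\gamma-\alpha)_+/2}$ on $L^p$, and

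$$K^2\delta^\nu\le C\ell^2\Omega.\tag{14}$$

*Step 2: The effect of misspecification.* Let $m=(P+P^\perp)/2$ and $R=d(P-P^\perp)/dm$. Then $|R|\le2$ and $\int|R/2|^s\,dm\le\delta$. For $s=1$ this is the definition of total variation. For $s=2$ it follows from $\int|R/2|^2\,dm\le\int(\sqrt{dP}-\sqrt{dP^\perp})^2$. Since $1/\nu\ge s$, we obtain $\|R\|_{L^{1/\nu}(m)}\le2\delta^\nu$.

The one-view marginals of $m$ are the observed ones. Hölder's inequality therefore gives

$$\big|(\mathbb E_P-\mathbb E_{P^\perp})[u(x_a)\varphi(x_b)v(x_c)]\big|\le2\delta^\nu\|u\|_p\|\varphi\|_k\|v\|_p.\tag{15}$$

The same holds for $\hat P$.

For bounded real $\varphi(x_b)$, let $\theta=\mathbb E[\varphi|z]$ and $\hat\theta=\mathbb E[\varphi|\hat z]$. For bounded $f,g$, conditioning on the latent variable gives

$$\mathbb E_{P^\perp}[(u_{\theta f}-u_f\varphi)v_g]=0,\qquad\mathbb E_{\hat P^\perp}[u_f(\varphi v_g-v_{\hat\theta g})]=0.\tag{16}$$

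Under the observed law, the two expectations add to $\Gamma(\theta f,g)-\Gamma(f,\hat\theta g)$. Apply (15) to the four products, using $\|\theta\|_p,\|\hat\theta\|_p\le\|\varphi\|_k$ and (14). For $|f|,|g|\le1$ this gives

$$|\Gamma(\theta f,g)-\Gamma(f,\hat\theta g)|\le C\ell^2\Omega\,\|\varphi\|_k.\tag{17}$$

Splitting into real and imaginary parts extends (17) to complex $f,g$. In Steps 3 and 4, $f,g$ are complex with modulus at most one.

*Step 3: Random directions.* Take $\varphi=\langle\xi,\Phi\rangle$ with $\xi$ standard Gaussian in $\mathbb R^D$. Since $|\Phi|\le1$, Jensen's inequality and the Gaussian moment bound give $\mathbb E_\xi\|\varphi\|_k\le\sqrt k$.

For fixed $\xi$, (17) bounds the derivative of $t\mapsto\Gamma(fe^{it\theta},ge^{-it\hat\theta})$. Integrating over $[0,T]$ and averaging over $\xi$ gives

$$\big|\mathbb E_\xi\Gamma(fe^{iT\langle\xi,\Theta\rangle},ge^{-iT\langle\xi,\hat\Theta\rangle})-\Gamma(f,g)\big|\le CT\ell^{5/2}\Omega.\tag{18}$$

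*Step 4: A signed coupling.* In $\Gamma$, replace $G^{-1}$ by $\sum_{j=0}^{N-1}(I-G)^j$, and likewise for $\hat G^{-1}$. On $L^2$, each sum has norm at most $\kappa^2$ and error at most $\kappa^2e^{-N/\kappa^2}$. Choose $N=\lceil\kappa^2\log(2\kappa^4/\delta)\rceil\le C\ell$.

Each sum is a combination of Markov operators whose coefficients have absolute sum below $2^N$. Each form $\mathbb E[(L_aG^if)(\hat L_c\hat G^jg)]$ integrates $f(z)g(\hat z)$ against a probability measure. Thus there is a signed measure $\mu$ on pairs $(z,\hat z)$ with

$$\|\mu\|\le4^N,\qquad\Big|\int fg\,d\mu-\Gamma(f,g)\Big|\le\delta,\qquad\Big|\int fg\,d\mu\Big|\le\kappa^4.\tag{19}$$

Let $Q_T=\exp(-T^2|\Theta(z)-\hat\Theta(\hat z)|^2/2)$, which equals $\mathbb E_\xi e^{iT\langle\xi,\Theta-\hat\Theta\rangle}$. By (18) and (19),

$$\Big|\int fg\,(1-Q_T)\,d\mu\Big|\le CT\ell^{5/2}\Omega+2\delta.\tag{20}$$

*Step 5: Summing over scales.* We use a dyadic Fourier decomposition, in the spirit of operator Lipschitz estimates (Aleksandrov & Peller, 2016).

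Let $F$ be 1-Lipschitz with $F(0)=0$, and put $Y=F(\Theta(z))-F(\hat\Theta(\hat z))$. Then $|Y|\le|\Theta-\hat\Theta|\le2$. By (13) and (19), $\mathbb EF(\Theta)-\mathbb EF(\hat\Theta)$ is within $2\delta$ of $\int Y\,d\mu$.

Fix a smooth compactly supported $\psi$ with $\psi(t)=t$ on $[-1,1]$, and let $\psi_h(t)=h\psi(t/h)$. By Fourier inversion, $\psi_h(Y)$ is an integral of functions $e^{i\omega Y}$ against a complex measure of total variation at most $Ch$. Each $e^{i\omega Y}$ is a product $f(z)g(\hat z)$ with $|f|=|g|=1$.

Put $h_j=2^{1-j}$, and let $J\le C\ell$ be the least index with $h_J\le\delta$. Then

$$Y=\psi_{h_J}(Y)+\sum_{j=1}^JY_j,\qquad Y_j=\psi_{h_{j-1}}(Y)-\psi_{h_j}(Y).$$

By (19), $|\int\psi_{h_J}(Y)\,d\mu|\le C\delta$.

Let $M=\sqrt{2\log(4^N/\delta)}\le C\sqrt\ell$. For the $j$th term, take $T=M/h_j$. By (20),

$$\Big|\int Y_j(1-Q_T)\,d\mu\Big|\le Ch_j(T\ell^{5/2}\Omega+\delta)\le C\ell^3\Omega.$$

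Wherever $Y_j\ne0$, we have $|\Theta-\hat\Theta|\ge|Y|>h_j$, so $Q_T\le\delta4^{-N}$. Hence $|\int Y_jQ_T\,d\mu|\le C\delta$.

Summing over $j$ and taking the supremum over $F$ proves $\varepsilon\le C\ell^4\Omega$.

*Step 6: The case $\kappa<\sqrt2$, $s=1$.* We invert around a dominant atom, as in norm-controlled inversion of measures (Nikolski, 1999). For events $E,E'$ of the latent space,

$$\langle G1_E,1_{E'}\rangle\ge\langle G1_{E\cap E'},1_{E\cap E'}\rangle\ge\kappa^{-2}\Pr(E\cap E').$$

So $G_0=(\kappa^2G-I)/(\kappa^2-1)$ is a Markov operator, and $G^{-1}=\kappa^2\sum_{j\ge0}(1-\kappa^2)^jG_0^j$. The same holds for $\hat G$. Consequently $u_f=\int f\,dU_{x_a}$ and $v_g=\int g\,dV_{x_c}$ for signed kernels of total variation at most $\Lambda=\kappa^2/(2-\kappa^2)$.

With $Y$ as above, let $\chi=Y(\Theta-\hat\Theta)/|\Theta-\hat\Theta|^2$, and set $\chi=0$ where $\Theta=\hat\Theta$. Then $|\chi|\le1$. Define

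$$\Psi_1(x)=\iint\langle\Theta-\Phi(x_b),\chi\rangle\,dU_{x_a}dV_{x_c},\qquad\Psi_2(x)=\iint\langle\Phi(x_b)-\hat\Theta,\chi\rangle\,dU_{x_a}dV_{x_c}.$$

For each coordinate $i$, the signed measure $\mathbb E_{P^\perp}[(\Theta_i-\Phi_i(x_b))\,U_{x_a}\otimes V_{x_c}]$ vanishes on rectangles by (16), so it is zero. Thus $\mathbb E_{P^\perp}\Psi_1=0$. Similarly, $\mathbb E_{\hat P^\perp}\Psi_2=0$.

Both functions are bounded by $2\Lambda^2$, so each has observed mean at most $4\Lambda^2\delta$ in absolute value. By (13), these means add to $\mathbb EF(\Theta)-\mathbb EF(\hat\Theta)$. Hence $\varepsilon\le8\Lambda^2\delta$. ∎

## B Conclusion & Limitations

The worst-case identification error under misspecified conditional independence is given by (2), up to a factor $\log^4(1/\delta)$. This settles its polynomial dependence on the misspecification and on the smallest latent probability, for every condition number $\kappa>1$.

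We do not know whether any logarithm is needed for $\kappa\ge\sqrt2$. The upper bound compares laws of latent features under an unconstrained coupling, and does not assert recovery of $z$ from a single observation. Conditioning is measured in the $L^2$ spaces of the marginal laws, and other reference measures define different classes. Finally, Assumption 1 excludes compact channels on continuous latent spaces, as any bounded-below assumption does.
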